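\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\slope}{\operatorname{sl}}
\newcommand{\Cat}{\operatorname{Cat}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\OPT}{\textsf{Opt}}
\newcommand{\RND}{\textsf{Round}}

\title{How Many Bits of Confidence?\\
Tight Bounds for Clock Synchronization\\ on Independent Meeting Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study drift-free clock synchronization in the model of Feinerman and Korman.
Anonymous sensors meet according to an adversarial independent pattern and act
on noisy measurements of their relative deviations. With Gaussian distributions,
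weighted averaging is optimal in this model, provided that every sensor also
displays one real number, its accuracy. We ask how many distinct signals a sensor
must be able to display.

Let $R$ bound the ratio between the initial variances and the noise variance.
For Gaussian distributions and sensors with private coins, we prove that
\[
\Theta\left(\frac{\log^2R}{\epsilon\,\log(\epsilon^{-1}\log R)}\right)
\]
signals are necessary and sufficient for being $(1+\epsilon)$-competitive, when
$R$ is large and $R^{-1/40}\le\epsilon\le O(1)$. Thus every fixed competitive
ratio greater than one costs $2\log\log R-\log\log\log R\pm O(1)$ bits. This is
about twice what it takes to write down the accuracy up to a constant factor.
The upper bound is attained by weighted averaging with randomly rounded weights,
and depends neither on the number of sensors nor on the length of the execution.
The lower bound allows nonlinear rules and unlimited memory, and so it covers
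sensors that hint at their accuracy by deliberately displacing their clocks.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

To combine two estimates well, one needs to know how reliable each of them is.
Sensors that fuse data therefore exchange variances, and the exchange of
confidence is studied for the same reason in groups of people and of animals
\cite{Bahrami,Marshall}. The estimate and the confidence often travel by different
means. The phase of a clock, or the position of an animal, is an analog quantity
that a neighbor can measure. Confidence has to be signalled on purpose, using a
limited repertoire of signals.

Feinerman and Korman \cite{FK} gave a model of clock synchronization with exactly
this structure. An observation has a \emph{passive} component, which is a noisy
measurement of the deviation between two clocks, and an \emph{active} component,
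which the observed sensor chooses. An adversary decides who observes whom, subject
to the two sensors having disjoint histories. In their algorithm $\ALG$, the active
component is a single real number, the inverse variance of the sensor. They proved
that for Gaussian distributions $\ALG$ performs as well as the best algorithm with
unrestricted communication.

A real number, however, is an infinite repertoire. A footnote in \cite{FK}
anticipates that a good enough approximation would serve as well. In the other
direction, Korman, Greenwald and Feinerman \cite{KGF}, who use the same rule to
model animal groups, point out that reducing its communication can harm
performance. We are not aware of any earlier attempt to determine how large the
repertoire has to be. This is the question that we answer.

There is a natural guess. If the noise has variance $1$ and the initial variances
are at most $R$, then every reading has variance between $1$ and $R+1$. Using
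weights that are off by a constant factor costs a constant factor, so $O(\log R)$
signals appear to be enough. The same number of states suffices for counting
approximately up to $R$ \cite{Morris,NY}. The guess is wrong, because an opinion
formed with imprecise weights is passed on, and the losses compound.

\paragraph{Related work.}
The accumulation of quantization losses in trees was studied by Yang, Grover and
Kar \cite{YGK}. In their setting the tree and the weights are known and the values
are quantized. In ours the values travel in analog form, and what is missing is
knowledge of the tree. Funk, Noack and Hanebeck \cite{FNH} quantize covariances so
that fused estimates remain conservative, which is a different goal from
competitiveness. We use the classical fact that the score of a statistic is the
conditional expectation of the score of the data (see \cite{Zamir}). It underlies
lower bounds for estimation with limited communication \cite{BHO} and, recently,
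with a memory that is compressed again after every sample \cite{WWD}. Those bounds
concern messages or states with finitely many values, whereas our sensors also
pass on a real value. Our algorithm uses randomized rounding in the manner of the
Morris counter \cite{Morris}. One step of our lower bound adapts the martingale
argument by which Aldous and Shepp \cite{AS} showed that a Markov chain with few
states is a poor timer.

\subsection{Our contribution}

Throughout, the noise has variance $1$ and the initial variances are at most $R$.
An algorithm \emph{uses $m$ symbols} if its active component takes values in a set
of size $m$. Sensors are anonymous, have private coins, and have access to clocks
only through relative measurements. An algorithm must work for populations of
every size. Section~\ref{sec:model} gives the details. We write $\log$ for the
logarithm to base two.

\paragraph{A lower bound on the number of symbols.}
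Our lower bound holds even if all sensors start with the same accuracy. It puts no
limit on memory or computation, and it allows biased opinions and knowledge of the
round number.

\begin{theorem}\label{thm:lower}
Fix $\epsilon_0>0$. Let $R$ be sufficiently large and let
$R^{-1/40}\le\epsilon\le\epsilon_0$. Suppose that the noise is $\cN(0,1)$ and all
initial errors are $\cN(0,R)$. In the model of Section~\ref{sec:model}, every
algorithm that is $(1+\epsilon)$-competitive on independent meeting patterns uses
\[
\Omega\left(\frac{\log^2R}{\epsilon\,\log(\epsilon^{-1}\log R)}\right)
\]
symbols. The implied constant depends only on $\epsilon_0$.
\end{theorem}

In particular, no purely passive algorithm in this model, linear or not, has a
competitive ratio that stays bounded as $R$ grows.

\paragraph{A matching weighted-average algorithm.}
Algorithm $\RND$ is obtained from $\ALG$ by rounding the displayed value at random
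to a geometric grid. Its analysis uses only second moments.

\begin{theorem}\label{thm:upper}
Let $R\ge16$ and $1/R\le\epsilon\le1$. With a suitable grid, algorithm $\RND$ uses
\[
O\left(\frac{\log^2R}{\epsilon\,\log(\epsilon^{-1}\log R)}\right)
\]
symbols and has the following property. For all centered distributions with noise
variance $1$ and initial variances in $(0,R]$, and for every independent meeting
pattern, each opinion is at all times unbiased and has variance at most
$1+\epsilon$ times its variance under $\ALG$.
\end{theorem}

So $\RND$ inherits the competitive ratio of $\ALG$ up to a factor $1+\epsilon$.
Since $\ALG$ is optimal for Gaussians, the two theorems determine the number of
bits up to an additive constant.

\begin{corollary}
Fix $\lambda>1$ and assume that all distributions are Gaussian. In the model of
Section~\ref{sec:model}, the least number of bits in the active component of a
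$\lambda$-competitive algorithm is $2\log\log R-\log\log\log R\pm O(1)$, as
$R\to\infty$.
\end{corollary}

The randomness in the rounding is essential. If the displayed symbol is determined
by the symbols received, then $\Omega(\log R)$ bits are needed
(Corollary~\ref{cor:det}).

\section{Preliminaries}

\subsection{The Model}\label{sec:model}

We use the model of \cite{FK}, with a finite alphabet for the active component.

\paragraph{Opinions.}
Since clocks do not drift, synchronizing them amounts to estimating the unknown
starting time $\tau^*\in\mathbb R$. Each sensor $a$ holds an opinion $x_a$.
Initially $x_a=\tau^*+\xi_a$, where the \emph{initial errors} $\xi_a$ are
independent and centered, and $0<\var(\xi_a)\le R$. Sensor $a$ knows $R$ and
$\var(\xi_a)$.

\paragraph{Rounds and communication.}
In each round a sensor may shift its opinion, and it chooses a symbol from
$[m]=\{1,\dots,m\}$ to display. It may then be made to observe one other sensor.
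When $a$ observes $b$, it receives the symbol of $b$ and the measurement
$\tilde d=x_b-x_a+\eta$. The noise $\eta$ is centered, has variance $1$, and is
drawn independently for each observation.

\paragraph{Algorithms.}
The shift and the symbol chosen by a sensor are arbitrary measurable functions of
its initial variance, its private coins, the round number, and its past
observations together with the rounds in which they occurred. All sensors use the
same functions, and they know neither the meeting pattern nor the size of the
population. The numerical value of $x_a$ is not an input. (A sensor that could send
this number would bypass the noise. In the analysis of \cite{FK}, too, only
relative measurements are passed on.)

\paragraph{Independent meeting patterns.}
The adversary fixes all observations in advance. Let $\cR_a(0)=\{a\}$. If $a$
observes $b$ in round $t$, let $\cR_a(t+1)=\cR_a(t)\cup\cR_b(t)$, and otherwise
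let $\cR_a(t+1)=\cR_a(t)$. The pattern is \emph{independent} if all of these unions
are disjoint.

\subsection{Competitive analysis}

Let $\OPT$ be the best unbiased algorithm that knows the pattern and may forward
all measurements. An algorithm is \emph{$\lambda$-competitive} if, for every
independent pattern, sensor and round, its mean square error is at most $\lambda$
times that of $\OPT$. Define $C_a(0)=1/\var(\xi_a)$, and let
\begin{equation}\label{eq:alg}
C_a(t+1)=C_a(t)+\frac{1}{1+1/C_b(t)}
\end{equation}
if $a$ observes $b$ in round $t$, and $C_a(t+1)=C_a(t)$ otherwise.

\begin{theorem}[Feinerman and Korman \cite{FK}]
On an independent meeting pattern, the opinion of $a$ in round $t$ under $\ALG$ is
unbiased and has variance $1/C_a(t)$. If all distributions are Gaussian, then
$\ALG$ is $1$-competitive.
\end{theorem}

\section{Technical difficulties}

We begin with a heuristic account of the answer. Spread $m$ symbols evenly over
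the $\log R$ octaves of accuracy, so that neighboring symbols differ by a factor
$1+\gamma$ with $\gamma\approx(\log R)/m$. One rounding perturbs a weight by a
fraction $\gamma$, which wastes a fraction $\gamma^2$ of the information. Now take
a chain of $1/\gamma$ sensors, each of which adds one more piece of information and
rounds again. The chain wastes a fraction $\gamma$, and its last sensor is
$1/\gamma$ times as accurate as a single piece. Such chains can be nested
$\log R/\log(1/\gamma)$ times before the noise becomes significant. Setting
$\gamma\log R/\log(1/\gamma)=\epsilon$ gives the bound in our theorems.

To make this a lower bound, we must deal with the fact that the symbol is not the
only channel. As in Witsenhausen's example \cite{Wit}, an action can serve as a
signal. A sensor may move several standard deviations away from its best guess at
the price of a constant factor, and this displacement is a real number that later
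sensors inherit. The chain is therefore not a finite-state process, its errors need
not be Gaussian, and symbols need not stand for accuracies. We work with the score
of the pair (opinion, symbol), viewed as a function of the opinion. If little
information is lost, this function is nearly affine, and its slope grows steadily
along the chain. A displacement only translates the function, which hardly changes
its slope. The growth must then come from a limited number of jumps, and jumps lose
information.

For the upper bound, the difficulty is that a pattern can be arbitrarily deep, so
we cannot pay even a factor $1+\gamma^2$ per observation. Moreover, a sensor can be
very overconfident after a run of unlucky roundings, and then its opinion receives
a large weight. So we do not compare the true and the displayed variance for each
symbol separately. We compare them on average against every nonincreasing function
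of the displayed weight, and show that this family of inequalities is preserved by
an observation.

\section{A lower bound on the number of symbols}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Fix a $\lambda$-competitive
algorithm with $m$ symbols, where $\lambda=1+\epsilon$. All constants, including
the generic constant $C$, depend only on $\epsilon_0$, and $R$ is sufficiently
large. We divide opinions by $\sqrt R$, so that initial errors are $\cN(0,1)$ and
the noise is $\cN(0,1/R)$.

\subsection{Trees and their Fisher information}\label{sec:trees}

A finite rooted ordered tree describes an independent meeting pattern, in which
each vertex observes its children in order, after they have made their own
observations. Suppose that the tree has $n$ vertices. By adding measurements along
paths, its root can estimate the average of all initial opinions, and each noise
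term enters this estimate with a coefficient of at most $1$. Hence $\OPT$ has
variance at most $1/n+n/R$ at the root.

We first remove the dependence on round numbers. A \emph{rule} is a sequence of
Markov kernels $\kappa_k$ from $(\mathbb R\times[m])^k$ to $\mathbb R\times[m]$,
for $k\ge0$. A rule gives each vertex an \emph{output} $Y=(e,M)$, consisting of an
error and a symbol, as follows. A vertex with initial error $\xi$, whose children
have outputs $(e_i,M_i)_{i\le k}$, draws $(\Delta,M)$ from $\kappa_k$ at the input
$(e_i-\xi+\eta_i,M_i)_{i\le k}$, and outputs $(\xi+\Delta,M)$. The output of a tree
is that of its root. The next lemma is proved in Appendix~\ref{app:time}.

\begin{lemma}\label{lem:time}
There is a rule such that, for every $n$, every tree with $n$ vertices satisfies
\begin{equation}\label{eq:mse}
\E e^2\le\lambda\left(\frac1n+\frac nR\right).
\end{equation}
In particular, $\E e^2\le2\lambda/n$ if $n\le\sqrt R$.
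\end{lemma}

We fix this rule. For a given tree, let $h$ be the average of the initial errors.
Then $h\sim\cN(0,1/n)$, and $h$ is independent of the differences between initial
errors, the noises and the coins. These other variables determine all measurements,
shifts and symbols. Hence
\begin{equation}\label{eq:split}
e=h+U,\qquad\text{where $(U,M)$ is independent of $h$.}
\end{equation}
For a random variable $X$ and $y\in\mathbb R$, let $X^y$ be the value that $X$
takes when $y$ is added to all initial errors. This operation adds $y$ to $h$ and
to the error of every vertex, and it changes no symbol.

We shall use random trees, always drawn independently of the initial errors, noises
and coins. A random tree $T$ with $n$ vertices and $\nu=\E n$ is \emph{regular} if
\[
\E\exp(zn)\le\frac1{1-z\nu}\qquad\text{for }0\le z<1/\nu .
\]
Expanding at $z=0$ gives $\var(n)\le\nu^2$, and taking $z=1/(2\nu)$ gives
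$\E n^4\le C\nu^4$. Let $S=nh$ be the sum of the initial errors. The \emph{score}
and the \emph{Fisher information} of $T$ are
\[
s_T(Y)=\E[S\mid Y],\qquad I(T)=\E\, s_T(Y)^2 .
\]
Here we condition on the output only, and not on the tree. We use the version of
$s_T$ that is smooth in $e$ (see Appendix~\ref{app:lan}). Clearly $\E s_T(Y)=0$ and
$I(T)\le\E S^2=\nu$. The Cram\'er--Rao argument shows that a competitive rule
retains most of this information.

\begin{lemma}\label{lem:cr}
If $T$ is regular and $\nu\le R^{1/8}$, then $I(T)/\nu\ge1/\lambda-11R^{-1/8}$.
In particular, $I(T)/\nu\ge1/(2\lambda)$ and $I(T)/\nu\ge1-12\epsilon$.
\end{lemma}

\begin{proof}
Attach $k=\lceil R^{1/4}\rceil$ independent copies of $T$, with outputs $Y_i$, to a
new root with initial error $\xi$. Let $n$, $S$ and $e$ refer to the resulting
tree, and put $\mu=\E n=1+k\nu\le3R^{3/8}$. By \eqref{eq:split}, $\E[Se]=1$. As $e$
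depends on the copies only through their outputs,
\[
1=\Big(\E\Big[\Big(\xi+\sum_is_T(Y_i)\Big)e\Big]\Big)^2\le(1+kI(T))\,\E e^2 .
\]
We have $1/n=1/\mu-(n-\mu)/\mu^2+(n-\mu)^2/(\mu^2n)$, where $n\ge k$ and
$\var(n)\le k\nu^2$. Thus $\E[1/n]\le(1+\nu/k)/\mu$, and \eqref{eq:mse} gives
$\E e^2\le\lambda(1+10R^{-1/8})/\mu$. It follows that
$I(T)/\nu+1/k\ge(1+kI(T))/\mu\ge1/\lambda-10R^{-1/8}$.
\end{proof}

\subsection{Different scales need different symbols}

For $1\le W\le R^{1/8}$, say that a random tree has \emph{scale $W$} if its size
lies in $[W/2,4W]$ with probability at least $0.99$.

\begin{lemma}\label{lem:sep}
There is a constant $B\ge2$, a power of two, with the following property. Suppose
that finitely many random trees have scales $W_1,W_2,\dots$, where
$W_{i+1}\ge BW_i$. Then there are disjoint sets $A_i\subseteq[m]$ such that the
symbol of the $i$-th tree lies in $A_i$ with probability at least $0.9$.
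\end{lemma}

\begin{proof}
For a tree of scale $W$ and a symbol $x$, let
\[
p(x)=\Pr\big[M=x,\ n\in[W/2,4W],\ |U|\le K/\sqrt W\big].
\]
Given a tree with size in this range, $\E U^2\le\E e^2\le4\lambda/W$. So we can fix
a constant $K$ for which $\sum_xp(x)\ge0.95$. Let $T$ and $T'$ have scales
$W\le W'$, let $p$ and $p'$ be the corresponding functions, and put
$\omega=\sum_x\min\{p(x),p'(x)\}$. We claim that $\omega\le C\sqrt{W/W'}$.

Attach independent copies of $T$ and $T'$ to a new root with initial error $\xi$.
In experiment $j\in\{1,2\}$, the tree $T'$ is the $j$-th child. Index the children
by position and put $y_i=e_i-\xi$. The law of the root's shift $\Delta$ given
$(y_1,y_2,M_1,M_2)$ is the same in both experiments, and it is unaffected by
further conditioning on the subtrees. Let $\mathcal G$ be the event that both
subtrees meet the conditions on $n$ and $U$ in the definitions of $p$ and $p'$. On
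$\mathcal G$, both $T'$ and the whole tree have size between $W'/2$ and $\sqrt R$.
In experiment $j$, the difference of their errors is $\Delta-y_j$. Therefore
\begin{equation}\label{eq:follow}
\E_j\big[(\Delta-y_j)^2\mathbf 1_{\mathcal G}\big]\le16\lambda/W' .
\end{equation}

Condition on the two subtrees and on the pairs $(U_i,M_i)$, within $\mathcal G$.
By \eqref{eq:split}, the vector $(y_1,\sqrt W(y_2-y_1))$ is Gaussian, and each
coordinate has mean at most $2K$ in absolute value. The first coordinate has
variance at most $2$. The second has variance $W/n_1+W/n_2\in[1/4,4]$. Since $\xi$
appears only in the first coordinate, the covariance matrix has determinant at
least $1/4$. Hence the density of the vector on the square $[0,1]\times[1,2]$ is at
least a constant $c>0$. So in both experiments the joint law of this vector and
$(M_1,M_2)$, restricted to $\mathcal G$, dominates $c$ times the product of
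Lebesgue measure on the square and two copies of $\min\{p,p'\}$. On the square,
$(\Delta-y_1)^2+(\Delta-y_2)^2\ge1/(2W)$ for every $\Delta$. Adding the two
inequalities \eqref{eq:follow} gives $c\,\omega^2/(2W)\le32\lambda/W'$, which
proves the claim.

Now put each symbol $x$ in the set $A_i$ for which $p_i(x)$ is largest, breaking
ties arbitrarily. Then
\[
\sum_{x\notin A_i}p_i(x)\le\sum_{i'\ne i}\sum_x\min\{p_i(x),p_{i'}(x)\}
\le\frac{2C}{\sqrt B-1},
\]
which is at most $0.05$ for large $B$.
\end{proof}

\subsection{The information lost along a chain}\label{sec:chain}

Let $T$ be regular with mean size $\nu$. The \emph{caterpillar} $\Cat_t(T)$ has a
spine $a_1,\dots,a_t$ and root $a_t$. Each $a_i$ observes the root of its own
independent copy of $T$ and then, if $i>1$, observes $a_{i-1}$. Let $N\ge8$ be a
power of two, and put
\[
W=N(1+\nu),\qquad \rho=\frac{1+I(T)}{1+\nu}.
\]
By Chebyshev's inequality,
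\begin{equation}\label{eq:size}
\Pr\big[\,|\Cat_t(T)|\notin[W/2,4W]\,\big]\le12/N\qquad\text{for }N\le t\le3N .
\end{equation}
We use two caterpillars of random length. In $T[N]$ the length is uniform on the
integers in $(N,2N]$. In $T^{(N)}$ the length $G$ is geometric on $\{1,2,\dots\}$
with mean $N$. The tree $T^{(N)}$ has mean size $W$ and is regular. Indeed, for
$0\le z<1/W$ we have $\phi:=\E\exp(z(1+|T|))\le1/(1-z(1+\nu))$, and hence
$\E\phi^G=\phi/(N-(N-1)\phi)\le1/(1-zW)$.

Let $\sigma_i$ be the sum of $\xi_{a_i}$ and the score $s_T$ of the output of the
$i$-th copy of $T$. The $\sigma_i$ are independent and centered, with variance
$1+I(T)$. Define $\beta_t$ and $r_t$ by
\begin{equation}\label{eq:lan}
\beta_t=\frac1{\sqrt W}\sum_{i\le t}\sigma_i,\qquad
\frac1{\sqrt W}\sum_{i\le t}\sigma_i^{\,x/\sqrt W}
=\beta_t+\frac{\rho t}{N}\,x+r_t(x),
\end{equation}
where the superscript is the shift of Section~\ref{sec:trees}. Let $\|\cdot\|$ be
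the norm of $L^2[-2,2]$. The following estimates are proved in
Appendix~\ref{app:lan}. The first is a quantitative form of local asymptotic
normality.

\begin{lemma}\label{lem:lan}
(a) $\E\max_{t\le3N}\|r_t\|^2\le C/N$.

(b) Let $V_k$ be the maximum of $\sum_i|\beta_{t_i'}-\beta_{t_i}|$ over all
families of at most $k$ disjoint intervals $(t_i,t_i']\subseteq(N,2N]$ with integer
endpoints. Then $\E V_k\le C\sqrt k$.
\end{lemma}

A spine that lost nothing would have $I(T^{(N)})=\rho W$. The next lemma is the
main step of the proof.

\begin{lemma}\label{lem:loss}
There are constants $C_0\ge1200$ and $c_0>0$ with the following property. Let $T$
be regular, let $N\ge C_0m^2$ be a power of two, and suppose that $W\le R^{1/8}$.
If the symbol of $T[N]$ lies in $A\subseteq[m]$ with probability at least $0.9$,
then
\[
\frac{I(T^{(N)})}{W}\le\rho-\frac{c_0}{|A|}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the score of $T^{(N)}$, let $Y_t=(e_t,M_t)$ be the output of $a_t$, and
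put
\[
\Lambda=\rho W-I(T^{(N)}),\qquad Z_t=s(Y_t)-\sum_{i\le t}\sigma_i .
\]
Note that the same function $s$ is used for all $t$. By Lemma~\ref{lem:cr},
$\rho\ge I(T)/\nu\ge1/(2\lambda)$. Let $K$ be a large integer constant. Call
$t\in\{1,\dots,G\}$ \emph{marked} if $M_t\in A$ and $|e_t-e_G|\le K/\sqrt W$. Let
$Q$ be the sum of $(Z_{t'}-Z_t)^2$ over all pairs $t<t'$ of consecutive marked
indices.

\medskip\noindent\emph{Step 1: a martingale that runs down from the root.}
Let $X_t$ consist of the initial error, the measurement noises and the coins of
$a_t$, together with the output of its copy of $T$. For $t\le0$ put
$X_t=Y_t=\varnothing$ and $Z_t=0$, and let $s(\varnothing)=0$. Then $Y_t$ is a
fixed function of $(Y_{t-1},X_t)$. Since the geometric law is memoryless, given
$G>j$ the subtree of $a_{G-j}$ is a copy of $T^{(N)}$ that is independent of
$X_{G-j+1},\dots,X_G$. Conditioning the sum of all initial errors on
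$(Y_{G-1},X_G)$, or on $(G,X_1,\dots,X_G)$, we obtain
\[
s(Y_G)=\E\big[s(Y_{G-1})+\sigma_G\ \big|\ Y_G\big]
=\E\Big[\sum_{i\le G}\sigma_i\ \Big|\ Y_G\Big].
\]
The sum on the right has second moment $\rho W$, so $\E Z_G^2=\Lambda$. The first
equality, applied to the subtree of $a_{G-j}$, shows that $(Z_G-Z_{G-j})_{j\ge0}$
is a martingale for the filtration generated by $(Y_{G-j},X_{G-j+1},\dots,X_G)$.
The second moments of its increments decay geometrically, so it converges in $L^2$
to $Z_G$. Doob's inequality gives $\E\max_tZ_t^2\le9\Lambda$. Whether $G-j$ is
marked is known at step $j$, so the successive marked indices define stopping
times. Increments between stopping times are orthogonal, and hence
$\E Q\le\Lambda$.

The probability that $2N\le G\le3N$ is at least a positive constant. So there is an
$\ell\in[2N,3N]$ with
\begin{equation}\label{eq:mart}
\E\big[\max_tZ_t^2+Q\ \big|\ G=\ell\big]\le C\Lambda .
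\end{equation}
From now on we condition on $G=\ell$, that is, we work in $\Cat_\ell(T)$.

\medskip\noindent\emph{Step 2: from numbers to functions.}
Define
\[
F_t(x)=\frac{s(e_t+x/\sqrt W,\,M_t)}{\sqrt W},\qquad
f_t(x)=\frac{Z_t^{\,x/\sqrt W}}{\sqrt W},\qquad z_t=r_t+f_t .
\]
By \eqref{eq:lan},
\begin{equation}\label{eq:affine}
F_t(x)=\beta_t+\frac{\rho t}{N}\,x+z_t(x).
\end{equation}
Let $n$ and $h$ refer to the whole tree, and let $\mathcal G$ be the event that
$n\le4W$ and $|h|\le K/\sqrt W$. On $\mathcal G$, for $|y|\le2/\sqrt W$, the
$\cN(0,1/n)$ density at $h$ is at most $\exp(8K+8)$ times its value at $h+y$. Hence
$\E[X^y\mathbf 1_{\mathcal G}]\le\exp(8K+8)\,\E X$ for every random variable
$X\ge0$. A shift does not change which indices are marked. We apply this inequality
to the variable in \eqref{eq:mart} and integrate over $x\in[-2,2]$, to get
\begin{equation}\label{eq:fun}
\E\Big[\Big(\max_t\|f_t\|^2+\sum\|f_{t'}-f_t\|^2\Big)\mathbf 1_{\mathcal G}\Big]
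\le C\Lambda/W ,
\end{equation}
where the sum is again over consecutive marked indices.

By \eqref{eq:size}, $\mathcal G$ fails with probability at most $12/N+2/K^2$. By
\eqref{eq:size} and Lemma~\ref{lem:time},
$\Pr[|e_t|>K/(2\sqrt W)]\le12/N+16\lambda/K^2$ for $N\le t\le\ell$. So the expected
fraction of unmarked indices in $(N,2N]$ is at most $0.1+24/N+32\lambda/K^2$. Fix
$K$ so that, for large $C_0$, this fraction is at most $1/8$ and $\mathcal G$ fails
with probability at most $1/8$. Then, with probability at least $5/8$, the event
$\mathcal G$ holds and at least $N/2$ indices in $(N,2N]$ are marked. Put
\[
k=(2K+1)|A|,\qquad\zeta=\sqrt{\Lambda/W}+1/\sqrt N .
\]
By Markov's inequality, \eqref{eq:fun} and Lemma~\ref{lem:lan}, there is an outcome
with at least $N/2$ marked indices in $(N,2N]$ in which
\begin{equation}\label{eq:outcome}
\max_t\|z_t\|\le C\zeta,\quad \max_t\|r_t\|\le\frac C{\sqrt N},\quad
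\sum\|f_{t'}-f_t\|^2\le C\zeta^2,\quad V_k\le C\sqrt k .
\end{equation}
Here and below $C$ does not depend on $C_0$. We fix such an outcome.

\medskip\noindent\emph{Step 3: a translation hardly changes the slope.}
Fix a smooth even probability density $\psi$ supported in $[-1,1]$, and define
$\slope(F)=-\int\psi'F$. For an affine function this is the usual slope, and in
general $|\slope(F)|\le C\|F\|$. The \emph{cell} of a marked index $t$ is the pair
$(M_t,\lfloor\sqrt W(e_t-e_\ell)\rfloor)$. There are at most $k$ cells.

Suppose that $t,t'\in(N,2N]$ are marked and have the same cell. Then
$F_{t'}(x)=F_t(x+u)$, where $u=\sqrt W(e_{t'}-e_t)$ satisfies $|u|<1$. Integrating
this identity against $\psi$ and using \eqref{eq:affine} gives
$|\beta_{t'}-\beta_t-\rho tu/N|\le C\zeta$. As $\rho t/N\ge1/(2\lambda)$, we get
$|u|\le C(|\beta_{t'}-\beta_t|+\zeta)$. Translation preserves the slope of the
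affine part of $F_t$. Therefore
\begin{equation}\label{eq:cell}
\begin{split}
|\slope(F_{t'})-\slope(F_t)|
&=\Big|\int\big(\psi'(x-u)-\psi'(x)\big)z_t(x)\,dx\Big|\\
&\le C|u|\zeta\le C\zeta\big(|\beta_{t'}-\beta_t|+\zeta\big).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 4: the slope has to grow.}
Consider only the marked indices in $(N,2N]$. Let $t_1$ be the first of them. Given
$t_i$, let $t_i'$ be the last one with the same cell as $t_i$, and let $t_{i+1}$ be
the first one after $t_i'$, if there is one. The $t_i$ have distinct cells, so this
yields $k'\le k$ intervals $[t_i,t_i']$. They cover all the indices under
consideration, and hence $\sum_i(t_i'-t_i)\ge N/2-k$. By \eqref{eq:affine},
$\slope(F_t)=\rho t/N+\slope(z_t)$. Thus
\[
\frac\rho N\sum_{i\le k'}(t_i'-t_i)
=\sum_{i\le k'}\slope(F_{t_i'}-F_{t_i})
+\slope(z_{t_1}-z_{t'_{k'}})+\sum_{i<k'}\slope(z_{t_{i+1}}-z_{t_i'}).
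\]
By \eqref{eq:cell} and the bound on $V_k$, the first sum on the right is at most
$C(\sqrt k\,\zeta+k\zeta^2)$. The middle term is at most $C\zeta$. In the last sum,
$t_i'$ and $t_{i+1}$ are consecutive marked indices. So \eqref{eq:outcome} and the
Cauchy--Schwarz inequality bound it by $C(\sqrt k\,\zeta+k/\sqrt N)$. Substituting
the value of $\zeta$,
\[
\frac1{2\lambda}\Big(\frac12-\frac kN\Big)
\le C\left(\sqrt{\frac{k\Lambda}W}+\frac{k\Lambda}W+\frac k{\sqrt N}\right),
\]
provided $k\le N/2$. Finally $k/\sqrt N\le(2K+1)/\sqrt{C_0}$. For large $C_0$, it
follows that $k\Lambda/W$ is at least a positive constant, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We nest caterpillars, choosing each length so as to hit a scale that has few
symbols. If $m\ge R^{1/33}$, the theorem holds because $\epsilon\ge R^{-1/40}$.
Assume therefore that $m<R^{1/33}$. Let $p$ be the least positive integer with
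$B^p\ge C_0m^2$, and let $L$ be the largest integer with $2(2B^{2p})^L\le R^{1/8}$.
Then $p=O(\log(2m))$. Since $B^{2p}=O(m^4)$, we have $L\ge1$, and hence
$L=\Omega((\log R)/p)$.

Let $T_0$ be a single vertex, which is regular. For $j=1,\dots,L$, consider the $p$
\emph{candidates} $T_{j-1}[N]$, where $N\in\{B^{p+1},\dots,B^{2p}\}$. The
\emph{width} of a candidate is the least size of a set that contains its symbol
with probability at least $0.9$. Let $N_j$ give the least width, call this width
$m_j$, and set $T_j=T_{j-1}^{(N_j)}$. Let $\nu_j$ be the mean size of $T_j$. Then
$\nu_j=N_j(1+\nu_{j-1})$, so $1+\nu_j\le2(2B^{2p})^j$.

By \eqref{eq:size}, the candidate $T_{j-1}[N]$ has scale
$N(1+\nu_{j-1})\le R^{1/8}$. Within a level, successive scales differ by a factor
$B$. The least scale of level $j+1$ exceeds
$B^{p+1}\nu_j\ge B^{2p+2}(1+\nu_{j-1})$, which is more than $B$ times the largest
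scale of level $j$. So Lemma~\ref{lem:sep} applies to all $pL$ candidates together,
and their widths add up to at most $m$. In particular,
\begin{equation}\label{eq:budget}
\sum_{j=1}^Lm_j\le m/p .
\end{equation}

Let $\delta_j=1-I(T_j)/\nu_j\ge0$ be the fraction of information lost in $T_j$.
Lemma~\ref{lem:loss} gives
\[
\delta_j\ge\frac{\nu_{j-1}}{1+\nu_{j-1}}\,\delta_{j-1}+\frac{c_0}{m_j}.
\]
As $\nu_j\ge4^j$, we have $\prod_{j\ge1}\nu_j/(1+\nu_j)\ge1/2$. By
Lemma~\ref{lem:cr}, the Cauchy--Schwarz inequality and \eqref{eq:budget},
\[
12\epsilon\ \ge\ \delta_L\ \ge\ \frac{c_0}2\sum_{j=1}^L\frac1{m_j}
\ \ge\ \frac{c_0L^2p}{2m}\ =\ \Omega\left(\frac{\log^2R}{m\log(2m)}\right).
\]
Thus $m\log(2m)=\Omega(\epsilon^{-1}\log^2R)$, and Theorem~\ref{thm:lower} follows.
\qed

\medskip
Lemma~\ref{lem:sep} also shows that deterministic rounding is exponentially worse.

\begin{corollary}\label{cor:det}
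In the setting of Theorem~\ref{thm:lower}, suppose that the symbol displayed by a
sensor is a fixed function of the sequence of symbols it has received. Then
$m=\Omega(R^{1/8})$.
\end{corollary}

\begin{proof}
The rule constructed in Appendix~\ref{app:time} is a limit of kernels of the
algorithm, and so it has the same property. The symbol of a path with $t$ vertices
is then obtained by iterating a map on $[m]$. So there are $t\le m$ and
$t'\in[Bm,(B+1)m]$ whose paths have the same symbol. If $(B+1)m\le R^{1/8}$, these
paths have scales $t$ and $t'$, contradicting Lemma~\ref{lem:sep}.
\end{proof}

\section{A weighted-average algorithm with few symbols}

We return to the original units, and allow arbitrary centered distributions. Fix
$0<\gamma\le1/20$. The symbols are the weights
\[
\mathcal Q=\big\{\exp(-i\gamma):\ i=0,1,\dots,\lceil\ln(R+1)/\gamma\rceil\big\}.
\]
Sensor $a$ stores an accuracy $c_a$, initially $1/\var(\xi_a)$, and displays a
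weight $q_a\in\mathcal Q$. To \emph{round} an accuracy $c\ge1/R$ means to choose
$q$ at random from the two neighbors of $\hat c=c/(1+c)$ in $\mathcal Q$, so that
\begin{equation}\label{eq:round}
\E[1/q]=1/\hat c=1+1/c .
\end{equation}
This is possible because $1/(R+1)\le\hat c<1$. The initial weight is obtained by
rounding the initial accuracy. When $a$ observes $b$, it receives $\tilde d$ and
$q_b$, and performs the following steps in order.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
\textbf{Algorithm $\RND$}
\begin{itemize}\itemsep0pt
\item \textbf{Opinion:} $x_a\leftarrow x_a+\tilde d\,q_b/(c_a+q_b)$.
\item \textbf{Accuracy:} $c_a\leftarrow c_a+q_b$.
\item \textbf{Symbol:} obtain $q_a$ by rounding $c_a$ with fresh coins.
\end{itemize}
\end{minipage}}
\end{center}

Define
\[
\theta=\frac{10\gamma}{\ln(1/\gamma)},\qquad
\alpha=1-\theta-4\gamma\in(1/2,1),\qquad
\lambda_\gamma=\frac{\exp(\gamma^2)(R+1)^\theta}{\alpha}.
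\]
We show that $\RND$ loses at most a factor $\lambda_\gamma$ against $\ALG$. Let
$\Gamma(c)=\E(q/\hat c)^2$, where $q$ is a rounding of $c$. For $0<w\le1$, let
$\chi(w)=\exp(4\gamma\min\{\gamma,\ln(1/w)\})$, which is nonincreasing in $w$. The
next lemma is proved in Appendix~\ref{app:round}. Part (a) says that rounding costs
little if $c$ is small and consists mostly of one weight that is already on the
grid. Part (b) charges the remaining cost to the growth of the accuracy.

\begin{lemma}\label{lem:round}
(a) For $c\ge1/R$ we have $\Gamma(c)\le\exp(\gamma^2)$. If $q'\in\mathcal Q$ and
$q'\le c$, then also $\Gamma(c)\le\chi(q'/c)(1+c)^{4\gamma}$.

(b) If $w_i>0$ and $\sum_iw_i\le1$, then $\sum_iw_i^{1+\theta}\chi(w_i)\le1$.
\end{lemma}

Fix an independent meeting pattern. Accuracies and weights depend only on the
coins. Given the coins, each opinion is a convex combination of initial opinions
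plus a linear combination of noise terms, so it is unbiased. Consider a sensor in a
given round, with accuracy $c$ and weight $q$. Let $v$ be the variance of its
opinion given the coins, and call $H=q^2(v+1)$ its \emph{energy}. Without rounding
we would have $H=q$.

Suppose that the sensor has made $k\ge0$ observations, and let $(q_i,H_i)$ be the
weight and the energy of the $i$-th observed sensor at the time it was observed. As
the pattern is independent, these $k$ pairs are independent. For the same reason,
given the coins, the sensor's initial opinion and the $k$ noisy opinions that it
has read are independent. Let $q_0\ge1/R$ be its initial accuracy. Its opinion is
the average of these $k+1$ values with weights $q_0,\dots,q_k$. Hence
\begin{equation}\label{eq:v}
c=q_0+\sum_{i=1}^kq_i,\qquad v=\frac1{c^2}\Big(q_0+\sum_{i=1}^kH_i\Big).
\end{equation}

\begin{lemma}\label{lem:inv}
For every sensor and round, and every nonincreasing $g:\mathcal Q\to[0,\infty)$,
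\[
\E[g(q)H]\le\lambda_\gamma\,\E[g(q)q^{1+\theta}].
\]
\end{lemma}

\begin{proof}
We use induction on the round, so the statement holds for each pair $(q_i,H_i)$.
The argument includes the case $k=0$, which starts the induction. Put
\[
\bar g(c)=\frac{\E[q^2g(q)\mid c]}{\E[q^2\mid c]},
\]
where the expectations are over the rounding of $c$. This is an average of the
values of $g$ at the two neighbors of $\hat c$, and the share of the larger
neighbor increases with $c$. So $\bar g$ is nonincreasing. By \eqref{eq:v},
averaging over the last rounding gives
\begin{equation}\label{eq:expand}
\E[g(q)H]=\E\left[\frac{\bar g(c)\,\Gamma(c)}{(1+c)^2}
\Big(q_0+\sum_{i=1}^kH_i+c^2\Big)\right].
\end{equation}
Let $w_i=q_i/c$. In the term with $H_i$ we use
$\Gamma(c)\le\chi(w_i)(1+c)^{4\gamma}$. When the other weights are fixed, $c$ and
$w_i$ increase with $q_i$, so $\bar g(c)\chi(w_i)(1+c)^{4\gamma-2}$ is a
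nonincreasing function of $q_i$. By independence and the induction hypothesis, this
term is therefore at most
\[
\lambda_\gamma\,\E\big[\bar g(c)\,(1+c)^{4\gamma-2}c^{1+\theta}\,
w_i^{1+\theta}\chi(w_i)\big].
\]
The term with $q_0$ obeys the same bound with $i=0$, because
$\Gamma(c)\le\exp(\gamma^2)\le\lambda_\gamma q_0^\theta$. Summing with
Lemma~\ref{lem:round}(b), and using $1/(1+c)=1-\hat c$, we see that
\eqref{eq:expand} is at most
\[
\E\Big[\bar g(c)\Big(\lambda_\gamma\,\hat c^{\,1+\theta}(1-\hat c)^\alpha
+\exp(\gamma^2)\,\hat c^{\,2}\Big)\Big].
\]
Now $(1-\hat c)^\alpha\le1-\alpha\hat c$. Also
$\exp(\gamma^2)\le\lambda_\gamma\alpha\,\hat c^{\,\theta}$, since
$\hat c\ge1/(R+1)$. Consequently
\[
\E[g(q)H]\le\lambda_\gamma\,\E[\bar g(c)\,\hat c^{\,1+\theta}].
\]
It remains to return from $c$ to $q$. By \eqref{eq:round} and Jensen's inequality,
$\hat c^{\,1+\theta}\le\E[q^{1+\theta}\mid c]$. Weighting the two neighbors by
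$q^{1+\theta}$ in place of $q^2$ favors the smaller one, where $g$ is at least as
large. So $\bar g(c)\le\E[q^{1+\theta}g(q)\mid c]/\E[q^{1+\theta}\mid c]$. The
product of the last two inequalities completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $1/c^2$ is nonincreasing in each $q_i$. By \eqref{eq:v},
Lemma~\ref{lem:inv} and the fact that $q_i\le1$ for $i\ge1$, the variance of the
opinion is
\[
\E v\le\E\Big[\frac{q_0+\lambda_\gamma\sum_{i\ge1}q_i^{1+\theta}}{c^2}\Big]
\le\lambda_\gamma\,\E[1/c].
\]
Next, $\E[1/c]\le1/C_a(t)$ for sensor $a$ in round $t$. Indeed, the harmonic sum
$1/c=(q_0+\sum_i1/u_i)^{-1}$ is a concave and increasing function of the variables
$u_i=1/q_i$. By \eqref{eq:round} and induction, $\E u_i\le1+1/C_b(t')$ if the
$i$-th observation was of $b$ in round $t'$. The claim follows from Jensen's
inequality and \eqref{eq:alg}. So the variance under $\RND$ is at most
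$\lambda_\gamma$ times the variance under $\ALG$.

Finally, put $x=(\ln R)/\epsilon$ and $\gamma=\gamma_0(\ln x)/x$, where $\gamma_0$
is a small absolute constant. Since $x\le R^2$, we have
$\gamma\le2\gamma_0\epsilon$. Since $1/\gamma\ge\sqrt x$, we have
$\theta\le20\gamma_0\epsilon/\ln R$. Hence $\lambda_\gamma\le1+\epsilon$ for small
$\gamma_0$, and $|\mathcal Q|=O(x\ln R/\ln x)$, as required.
\end{proof}

\section{Conclusion}

For Gaussian distributions and independent meeting patterns, we have determined up
to an additive constant how many bits must accompany a relative measurement. The
real accuracy parameter of \cite{FK} can be replaced by a doubly logarithmic number
of bits, whatever the size of the network. Weighted averaging remains the right
method under this constraint: nonlinear rules, unlimited memory and signalling
through the opinion save at most a constant number of bits in total.

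The lower bound uses the assumptions that coins are private and that a sensor cannot
read its opinion against a common origin. We have not determined what happens
without them. We also leave open the best competitive ratio, as a function of $R$,
for an alphabet of fixed size.

\appendix
\bigskip
\begin{center}\textbf{\large APPENDIX}\end{center}

\section{Proof of Lemma \ref{lem:time}}\label{app:time}

We use Ramsey's theorem, as is common in reductions to order-invariant distributed
algorithms \cite{NS}. Let $\mathcal X_k=(\mathbb R\times[m])^k$ and
$\mathcal Y=[-\infty,\infty]\times[m]$. Consider a sensor that observes in rounds
$t_1<\dots<t_k$ and is read in a later round $t_{k+1}$. It knows its own shifts, so
we may express its measurements relative to its initial opinion. Its total shift
and its symbol are then given by a kernel $\kappa_{t_1,\dots,t_{k+1}}$ from
$\mathcal X_k$ to $\mathcal Y$.

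Fix a probability measure $\pi_k$ with a positive density on $\mathcal X_k$.
Identify a kernel with the joint law on $\mathcal X_k\times\mathcal Y$ that it
induces from $\pi_k$. The laws with first marginal $\pi_k$ form a tight and weakly
closed set, and hence a compact metrizable space. Convergence in this space implies
convergence of
\begin{equation}\label{eq:young}
\int f(x)\int\varphi\,d\kappa(x,\cdot)\ \pi_k(dx)
\end{equation}
for all $f\in L^1(\pi_k)$ and all continuous $\varphi$ on $\mathcal Y$. To see
this, approximate $f$ in $L^1$ by bounded continuous functions.

By the infinite Ramsey theorem, there are infinite sets of rounds
$J_1\supseteq J_2\supseteq\cdots$ such that, for each $k\le i$, the kernels
$\kappa_{t_1,\dots,t_{k+1}}$ with all indices in $J_i$ form a set of diameter at
most $1/i$. For each $k$, the closures of these sets shrink to a single kernel
$\kappa_k$.

Fix a tree, and schedule it in rounds taken from $J_i$. We show by induction on the
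tree that, as $i\to\infty$, its output converges in law to its output under
$(\kappa_k)$, and that the latter is almost surely finite. The outputs of the
children are independent and converge in law. After the Gaussian noise is added,
their densities converge pointwise, and hence in total variation. Let $\varphi$ be
continuous with compact support in $\mathbb R\times[m]$. For each value $\xi$ of
the root's initial error, $(\Delta,M)\mapsto\varphi(\xi+\Delta,M)$ extends
continuously to $\mathcal Y$ by zero. So \eqref{eq:young} shows that
$\E[\varphi(\xi+\Delta,M)\mid\xi]$ converges to its value under $(\kappa_k)$. By
dominated convergence, so does the unconditional expectation.

Every schedule satisfies \eqref{eq:mse}, because the algorithm is
$\lambda$-competitive. The outputs are therefore tight, so the limit gives no mass
to $\Delta=\pm\infty$ and the convergence is in law. This completes the induction.
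The bound \eqref{eq:mse} passes to the limit by Fatou's lemma. Replacing infinite
shifts by $0$ turns $(\kappa_k)$ into a rule and changes the output of no tree.
\qed

\section{Proof of Lemma \ref{lem:lan}}\label{app:lan}

Let $n$, $S$ and $Y=(e,M)$ refer to one copy of $T$, and let $\phi_n$ be the
$\cN(0,1/n)$ density. By \eqref{eq:split}, the density of $Y$ at $(u,x)$ is
$p(u,x)=\E[\phi_n(u-U)\mathbf 1_{M=x}]$. For each symbol $x$ of positive
probability it is positive, and it is smooth in $u$ because $n$ has all moments.
Differentiating under the expectation gives $-p'/p=\E[S\mid Y]=s_T$ and
$p''/p=\E[S^2-n\mid Y]$. Hence
\[
s_T'=\E[n\mid Y]-\var(S\mid Y),\qquad
\E\,s_T'(Y)^4\le\E(S^2+n)^4\le C\nu^4 .
\]

\paragraph{Part (a).}
Let $|y|\le2/\sqrt W$, so that $\nu y^2\le4/N\le1/2$. For a variable $X$ determined
by the copy, $\E X^y=\E[XL_y]$, where $L_y=\exp(yS-ny^2/2)$. Given $n$ we have
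$S\sim\cN(0,n)$, so regularity gives
\[
\E L_y^2=\E\exp(ny^2)\le2,\qquad
\E(L_y-1-yS)^2=\E[\exp(ny^2)-1-ny^2]\le2\nu^2y^4 .
\]
We have $\E s_T(Y)=0$ and $\E[s_T(Y)S]=I(T)\le\nu$. Thus the second bound and the
Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:mean}
\big|\E\sigma_i^y-(1+I(T))y\big|=\big|\E[s_T(Y)(L_y-1-yS)]\big|\le C\sqrt\nu/N .
\end{equation}
The first bound yields $\E\,s_T'(e+u,M)^2=\E[s_T'(Y)^2L_u]\le C\nu^2$ for
$|u|\le|y|$. Integrating the derivative from $0$ to $y$,
\begin{equation}\label{eq:var}
\var(\sigma_i^y-\sigma_i)\le\E\big(s_T(e+y,M)-s_T(e,M)\big)^2
\le C\nu^2y^2\le C\nu/N .
\end{equation}
Take $y=x/\sqrt W$ with $|x|\le2$. Then
\[
\sqrt W\,r_t(x)=\sum_{i\le t}\big(\sigma_i^y-\sigma_i-\E\sigma_i^y\big)
+t\big(\E\sigma_1^y-(1+I(T))y\big).
\]
Doob's inequality, \eqref{eq:var} and \eqref{eq:mean} give
$\E\max_{t\le3N}r_t(x)^2\le C\nu/W\le C/N$. Integrating over $x$ proves (a).

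\paragraph{Part (b).}
Each $\sigma_i$ is a conditional expectation of $\xi_{a_i}+S$, so
$\E\sigma_i^4\le3\E(1+n)^2\le6(1+\nu)^2$. Hence
$\E(\beta_{t+d}-\beta_t)^4\le9(d/N)^2$. For $0\le j\le\log N$, divide $(N,2N]$ into
$2^j$ equal dyadic intervals, and let $D_j$ be the sum of the fourth powers of the
increments of $\beta$ over them. Then $\E D_j\le9\cdot2^{-j}$.

An interval with integer endpoints is a disjoint union of dyadic intervals, with at
most two from each level. So a family of at most $k$ disjoint intervals uses at
most $\min\{2^j,2k\}$ intervals of level $j$, all distinct. By H\"older's and
Jensen's inequalities,
\[
\E V_k\le\sum_j\min\{2^j,2k\}^{3/4}(\E D_j)^{1/4}
\le C\sum_{2^j\le2k}2^{j/2}+Ck^{3/4}\sum_{2^j>2k}2^{-j/4}\le C\sqrt k .
\]
This proves (b). \qed

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

\paragraph{Part (a).}
The variable $X=\hat c/q$ has mean $1$ and takes the values $\exp(-u)$ and
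$\exp(u')$, where $u,u'\ge0$ and $u+u'=\gamma$. Its variance is
$(1-\exp(-u))(\exp(u')-1)\le uu'\exp(\gamma)$. Between these two values, the second
derivative of $x^{-2}$ is at most $6\exp(4\gamma)$. By Taylor's theorem, and since
$\gamma\le1/20$,
\[
\Gamma(c)=\E X^{-2}\le1+3\exp(5\gamma)\,uu'\le\exp(4uu').
\]
The first claim follows from $uu'\le\gamma^2/4$. For the second, note that
$uu'\le\gamma\min\{u,u'\}$, and that $\min\{u,u'\}$ is the distance from $\hat c$
to $\mathcal Q$ on the logarithmic scale. This distance is at most $\gamma$, and it
is also at most $|\ln(q'/\hat c)|\le\ln(c/q')+\ln(1+c)$.

\paragraph{Part (b).}
If every $w_i$ is at most $1-\sqrt\gamma$, then the sum is at most
$\exp(-\theta\sqrt\gamma+4\gamma^2)$. This is at most $1$, because
$\sqrt\gamma\ln(1/\gamma)\le1$. Otherwise some $w_i$ equals $1-\delta$ with
$\delta<\sqrt\gamma$. Its term is at most
$(1-\delta)^{1-4\gamma}\le1-(1-4\gamma)\delta$. The other weights add up to at most
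$\delta$, so their terms add up to at most
\[
\delta\,\gamma^{\theta/2}\exp(4\gamma^2)=\delta\exp(-5\gamma+4\gamma^2)
\le(1-4\gamma)\delta ,
\]
where the last step uses $\gamma\le1/20$. \qed

{\small
\begin{thebibliography}{99}

\bibitem{AS}
D. Aldous and L. Shepp.
\newblock \emph{The least variable phase type distribution is Erlang.}
\newblock Stochastic Models 3(3), 467--473, 1987.

\bibitem{Bahrami}
B. Bahrami, K. Olsen, P. E. Latham, A. Roepstorff, G. Rees and C. D. Frith.
\newblock \emph{Optimally interacting minds.}
\newblock Science 329(5995), 1081--1085, 2010.

\bibitem{BHO}
L. P. Barnes, Y. Han and A. \"Ozg\"ur.
\newblock \emph{Lower bounds for learning distributions under communication
constraints via Fisher information.}
\newblock Journal of Machine Learning Research 21, 2020.

\bibitem{FK}
O. Feinerman and A. Korman.
\newblock \emph{Clock synchronization and distributed estimation in highly dynamic
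networks: an information theoretic approach.}
\newblock arXiv:1504.08247, 2015.

\bibitem{FNH}
C. Funk, B. Noack and U. D. Hanebeck.
\newblock \emph{Conservative quantization of covariance matrices with applications
to decentralized information fusion.}
\newblock Sensors 21(9), 2021.

\bibitem{KGF}
A. Korman, E. Greenwald and O. Feinerman.
\newblock \emph{Confidence sharing: an economic strategy for efficient information
flows in animal groups.}
\newblock PLOS Computational Biology 10(10), 2014.

\bibitem{Marshall}
J. A. R. Marshall, G. Brown and A. N. Radford.
\newblock \emph{Individual confidence-weighting and group decision-making.}
\newblock Trends in Ecology and Evolution 32(9), 636--645, 2017.

\bibitem{Morris}
R. Morris.
\newblock \emph{Counting large numbers of events in small registers.}
\newblock Communications of the ACM 21(10), 840--842, 1978.

\bibitem{NS}
M. Naor and L. Stockmeyer.
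\newblock \emph{What can be computed locally?}
\newblock SIAM Journal on Computing 24(6), 1259--1277, 1995.

\bibitem{NY}
J. Nelson and H. Yu.
\newblock \emph{Optimal bounds for approximate counting.}
\newblock arXiv:2010.02116, 2020.

\bibitem{Wit}
H. S. Witsenhausen.
\newblock \emph{A counterexample in stochastic optimum control.}
\newblock SIAM Journal on Control 6(1), 131--147, 1968.

\bibitem{WWD}
Z. Wu, Z. Wang and M. Deng.
\newblock \emph{The cost of working memory in streaming mean estimation.}
\newblock arXiv:2610.39540, 2026.

\bibitem{YGK}
Y. Yang, P. Grover and S. Kar.
\newblock \emph{Rate distortion for lossy in-network linear function computation
and consensus: distortion accumulation and sequential reverse water-filling.}
\newblock arXiv:1601.06224, 2016.

\bibitem{Zamir}
R. Zamir.
\newblock \emph{A proof of the Fisher information inequality via a data processing
argument.}
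\newblock IEEE Transactions on Information Theory 44(3), 1246--1250, 1998.

\end{thebibliography}
}
\end{document}
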